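# Breakdown and Resolution of Markov Random Fields with Normalized Submodular Priors under Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how few pixels must survive uniform impulsive noise for the exact MAP estimator to restore the flat regions of an image. The grid is the planar four-neighbour one and the number of labels is fixed. The priors are arbitrary submodular functions that vanish on equal labels and charge a weight β for consecutive ones. Each large β has a critical length ℓ, defined from pure noise, with log ℓ of order β^{4/3}. Let q ≤ 1/2 be the probability that a pixel survives. We prove that restoration breaks down when q is of order 1/ℓ. Above this threshold, the error probability far enough from the edges is exp(−Θ((log qℓ)^{3/2})). For a suitable β, an error probability δ is reached at distance O(√(log(1/δ))/q) from the edges, and no estimator improves this distance by more than a constant factor. The constants depend on the number of labels.

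*Key words:* submodular priors, impulsive noise, total variation, level sets, random field Ising model

## 1 Introduction

A first order Markovian energy with submodular priors can be minimized exactly by one minimum cut, whatever its fidelity terms [4]. Darbon motivates this result by the possibility of judging a model independently of any algorithm. In his most striking experiment, total variation recovers much of an image in which 90% of the pixels, at unknown positions, have been replaced by random values. We ask where this stops. How small may the fraction of surviving pixels be, and could another estimator do with fewer?

Let us fix the model. The sites form a finite set 𝒱 ⊂ ℤ² with the four-neighbour relation, and the labels are 0,…,L−1, with L ≥ 2. Let u\* be the original image and let the z_p be independent uniform labels. Independently, each pixel *survives* with probability q ∈ (0,1/2], so that the parameter P of [4] is 1−q. We observe v_p = u\*_p at the survivors and v_p = z_p elsewhere. Up to an additive constant and a positive factor, the energy of [4] is

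$$E(u|v)=\sum_{p\in\mathcal V}\mathbf 1[u_p\ne v_p]+\beta\sum_{p\sim p'}g_{pp'}(u_p,u_{p'}).\tag{1}$$

Every prior is assumed submodular and *normalized*, which means

$$g(x,x)=0,\qquad g(x,x+1)=g(x+1,x)=1.$$

Examples are |x−y| and (x−y)². Distances are taken in the supremum norm, and B_r(p) is the set of pixels within distance r of p. The positive constants c, C, K depend only on L, and c, C may change from line to line.

A first computation suggests that (1) is not optimal as q → 0. To keep the noise from creating spurious regions of size 1/q, the weight β must be at least of order (log(1/q))^{3/4} (see Section 2.2). A true square of side r contains about qr² survivors, and its contour costs about βr. One therefore expects to lose all details smaller than (log(1/q))^{3/4}/q, whereas the statistical limit is 1/q.

We show that this expectation is wrong. Section 3 attaches to β a *critical length* ℓ, the size at which pure noise starts to create regions. For large ℓ our contributions are the following.

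- An edge can wander so as to fit the noise. At scales s ≤ ℓ/C, its cost per unit length is then of order (log(ℓ/s))^{3/4} (Proposition 4). Near the scale ℓ this cost is bounded, however large β is.
- Suppose qℓ ≥ K and put τ = (log qℓ)^{3/4}. If u\* is constant on B_{Cτ/q}(p), then every global minimizer is exact on all of B_{τ/q}(p), with probability at least 1−e^{−cτ²} (Proposition 6).
- This is sharp. Away from the border of 𝒱, the error probability at a pixel is at least e^{−Cτ²} if qℓ ≥ K, and at least a constant if qℓ < K (Proposition 7).
- With a suitable β, the trade-off between error probability and distance to the edges is optimal among all estimators, up to a constant factor. At a small fixed error probability, the large weights that achieve this lie in an interval of bounded length (Proposition 8).

In particular, a fixed piecewise constant image sampled on an N×N grid is restored, up to a vanishing fraction of its pixels, as soon as qN → ∞. No estimator does this for all such images when qN is bounded.

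Section 2 reviews earlier work, and Section 3 rewrites the energy through level sets and loops. Section 4 computes the cost of an edge at every scale, and Section 5 applies this to restoration. We conclude in Section 6. One proof is deferred to Appendix A.

## 2 Related Works

### 2.1 Restoration

For L = 2, the energy (1) is the one minimized by Greig, Porteous and Seheult [7]. Exact minimization with ordered labels is treated in [4,5,11]. Nikolova [14] and Chan and Esedoglu [3] study minimizers for the convex L¹ fidelity, and Yuan and Ghanem [19] give algorithms for the fidelity of (1). We know of no earlier analysis of the global minimizers of (1) as q → 0.

For Gaussian noise and quadratic fidelity, error bounds for total variation that are accurate up to logarithmic factors appear in [9,20]. Sardy and Monajemi [16] propose to take as weight a quantile of the dual norm of the noise. Our choice of β is of this kind.

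### 2.2 Random fields

A level set of (1) under pure noise behaves like a zero-temperature random field Ising model. In the plane, such a model breaks into domains however weak the field is [1,10]. The idea that disorder lowers the surface tension scale after scale comes from physics [2,8].

For Gaussian fields, Ding and Wirth [6] prove that the logarithm of the domain size is of order β^{4/3}. This locates the size up to a power, whereas we need to work within a constant factor of it. Otto, Palmieri and Wagner [15] obtain scale-by-scale estimates for a linearized model, meant for the scales at which interfaces are still nearly flat.

Our Proposition 2 adapts the triangle construction of [6], including its use of disjoint test regions. Our Proposition 3 uses concentration, rounding and counting, as [6,13,15] do. The new point is that rounding errors are paid at the lowered surface tension instead of at the rate β.

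We rely on two published results. Let the η_p be independent, symmetric and bounded by 1.

**(T) Concentration** [17]. If F(η) is convex or concave, and is b-Lipschitz for the Euclidean norm, then F deviates by more than λ from its mean, or from a median, with probability at most C exp(−cλ²/b²).

**(LS) The Leighton–Shor bound** [13,18], in the form given by [6, Proposition 2.2 and equation (11)]. For independent standard Gaussians on an n×n grid, n ≥ 2, the maximum over nonempty sets A of |sum over A|/Per(A) has expectation at most C(log n)^{3/4}. Here Per(A) is the number of edges of ℤ² leaving A. The statement in [6] concerns connected sets, and the general case follows by splitting A into components.

By the contraction principle [12] and Gaussian scaling, (LS) also holds for η when A ranges over the unions of cells of an n×n array of square cells of any common size.

## 3 Development through Level Sets and Loops

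Let the η_p, p ∈ ℤ², be independent, equal to 1 and to −1 with probability 1/L each, and to 0 otherwise. Write η(A) = Σ_{p∈A} η_p. For a finitely supported integer function w, put

$$\mathrm{TV}(w)=\sum_{p\sim p'}|w_p-w_{p'}|,\qquad H(w)=\beta\,\mathrm{TV}(w)-\sum_p\eta_pw_p .$$

The coarea formula reads

$$H(w)=\sum_{k\ge1}H(\mathbf 1_{\{w\ge k\}})+\sum_{k\ge1}H(-\mathbf 1_{\{w\le -k\}}).\tag{2}$$

Let Q_n = {1,…,n}² and

$$W_n=\max_{\emptyset\ne A\subset Q_n}\frac{|\eta(A)|}{\mathrm{Per}(A)} .$$

We call the pair (β,ℓ) **critical** if

$$\mathbb P(W_\ell\le\beta)\ge\tfrac12\qquad\text{and}\qquad\mathbb P(W_{\ell+1}\ge\beta)\ge\tfrac12 .$$

The sequence W_n is nondecreasing and almost surely unbounded, and W_n ≤ n/4. Hence every β ≥ 1/4 belongs to a critical pair: take the largest ℓ satisfying the first condition. Every ℓ also belongs to one: take for β a median of W_ℓ. From now on (β,ℓ) is critical.

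For 0 ≤ i ≤ L−2, the field η^i_p = 1[z_p=i] − 1[z_p=i+1] has the law of η. We write H_i for the corresponding functional. A *witness* is a survivor p with z_p ≠ u\*_p.

**Proposition 1.** *Let Q be a set of pixels that lies in 𝒱 together with its neighbours.*

*(i) If the image φ equals L−1 outside Q, then*

$$E(\varphi|z)-E(L-1|z)\ge\sum_iH_i(\mathbf 1_{\{\varphi\le i\}}).$$

*Equality holds if adjacent values of φ differ by at most 1.*

*(ii) Assume u\* = a on Q. Let φ ≥ a, let A ⊂ Q be a union of connected components of {φ>a}, and let φ′ be φ reset to a on A. Then*

$$E(\varphi|v)-E(\varphi'|v)\ge\sum_{i\ge a}H_i(-\mathbf 1_{A\cap\{\varphi>i\}})+\#\{\text{witnesses in }A\}.$$

*Proof.* If y lies between x and x′, submodularity and g(y,y) = 0 give g(x,x′) ≥ g(x,y) + g(y,x′). Thus g(x,x′) ≥ |x−x′|, with equality when |x−x′| ≤ 1. Moreover, for x ≤ x′,

$$\mathbf 1[x'\ne z_p]-\mathbf 1[x\ne z_p]=\sum_{x\le i<x'}\eta^i_p .$$

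This proves (i). It also proves (ii) with z in place of v and without the last term. Passing from z to v adds 1 − 1[φ_p≠z_p] + 1[a≠z_p] at each survivor p ∈ A, and this is at least 1[a≠z_p]. □

We now view pixels as unit squares with corners in ℤ², and η as a function on the plane. A *path* follows sides of pixels and need not be simple. For a path γ from x to y, let w_γ be the winding number of γ closed by the segment from y to x, and put

$$\mathrm{cost}(\gamma)=\beta\,\mathrm{length}(\gamma)-\int\eta\,w_\gamma .$$

If γ is cut into consecutive paths γ_k, and Π is the closed polygon through their endpoints, then

$$w_\gamma=\sum_kw_{\gamma_k}+w_\Pi,\qquad \mathrm{cost}(\gamma)=\sum_k\mathrm{cost}(\gamma_k)-\int\eta\,w_\Pi .\tag{3}$$

A closed path Γ satisfies H(w_Γ) ≤ cost(Γ). A *loop* is a simple closed path, with either orientation. The oriented boundary of a finite set A splits into loops, so for each sign there is a family of loops with

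$$\pm\mathbf 1_A=\sum_\Gamma w_\Gamma,\qquad H(\pm\mathbf 1_A)=\sum_\Gamma\mathrm{cost}(\Gamma).\tag{4}$$

## 4 The Cost of an Edge at Each Scale

A path γ from x to y ≠ x is *admissible* if it stays within distance 3|y−x| of x and ‖w_γ‖₂ ≤ 20|y−x|. An L-shaped path is admissible. Let T(x,y) be the least cost of an admissible path. It is a concave, 20|y−x|-Lipschitz function of the noise near x. Since η is symmetric, 𝔼T(x,y) is invariant under all the symmetries of ℤ².

For s dyadic, that is s = 1, 2, 4, …, define

$$t(s)=\frac1s\min\{\mathbb E\,T(0,h):h\in\mathbb Z^2,\ s/2\le|h|\le2s\}.$$

Note that β − C ≤ t(1) ≤ β. Fix a minimizing vector h_s and put m_s = 2|h_s| ∈ [s,4s]. An *s-hop* is a pair (x,y) such that y−x is an image of h_s under a symmetry of the square. It satisfies 𝔼T(x,y) = s t(s). A horizontal or vertical displacement of length m_s is made of two s-hops that are mirror images of each other. A hop is always travelled along an optimal admissible path.

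Let Ω be a union of cells of the grid m_sℤ², bounded by a simple closed curve. Travel this curve counterclockwise, replacing each cell side by two hops, which form a triangle Δ with that side. We call the resulting closed path Γ the *rough contour* of Ω. By (3),

$$\mathrm{cost}(\Gamma)=\sum_{\text{hops}}T(x,y)+\sum_{\text{sides}}\pm\int_\Delta\eta\;-\;\eta(\Omega).\tag{5}$$

Also, w_Γ − 1_Ω is a sum of one term per side, each of L² norm at most Cm_s. Everything attached to a side lies within distance 2m_s of its first vertex.

**Proposition 2.** *For dyadic s ≤ ℓ/C, we have t(s) ≥ c(log(ℓ/s))^{3/4}.*

The proof, given in Appendix A, shows that cheaper hops could be assembled into a contour of negative cost in Q_ℓ. The next proposition goes the other way: if hops are expensive, then so are all large loops.

**Proposition 3.** *There is C₁ such that the following holds. Let s₀ and D ≥ 4s₀ be dyadic, let R be a square of side 4D, and assume*

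$$t(s_0)\ge\Lambda\ge C_1(\log(D/s_0))^{3/4}.$$

*With probability at least 1−Ce^{−cΛ²}, every loop Γ ⊂ R of diameter at least 4s₀ satisfies*

$$\mathrm{cost}(\Gamma)\ge c\,\Lambda s_0\,N(\Gamma),$$

*where N(Γ) is the number of closed cells of s₀ℤ² that Γ meets.*

*Proof.* **Choice of a scale.** Let s maximize t(s)s^{2/3} among dyadic s ≤ s₀, and write t = t(s). Then t ≥ Λ(s₀/s)^{2/3}. It follows that

$$t\ge\Lambda,\qquad t\ge C_1(\log(D/s))^{3/4},\qquad j\,t(j)\le ts\,(j/s)^{1/3}\quad\text{for dyadic }j\le s.\tag{6}$$

**Links.** Let ε be a small constant, with 1/ε dyadic, chosen before C₁. The *net* consists of the points of the grid of mesh max(εs,1) within distance s of R. For each lattice point x ∈ R, we choose a nearest net point x′ and a *link* from x′ to x. If εs ≤ 1, then x′ = x and the link is empty.

Otherwise we go through the scales j = εs, εs/2, …, 1. At scale j the remaining displacement d satisfies |d| ≤ 4j. Choose e ∈ ℤ² with |d − m_j e| ≤ m_j/2 ≤ 2j. Then |e| ≤ 4, and we move by m_j e using at most 16 j-hops, in a fixed order. A last path of length at most 4 reaches x. The link stays within Cεs of x′. As there are 81 choices of e per scale, the number of j-hops occurring in all the links is at most C(D/s)²(s/j)^7.

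**A good event.** We require three properties.

1. Each j-hop (x,y) of a link has T(x,y) and T(y,x) at most 2ts(j/s)^{1/3}.
2. For net points x′, y′ with s/2 ≤ |y′−x′| ≤ 2s, we have T(x′,y′) ≥ 3ts/4. Moreover |∫η| ≤ ts/8 over the two axis-parallel right triangles with hypotenuse [x′,y′].
3. Every union A of cells of the net has |η(A)| ≤ t Per(A)/32.

By (T) and (6), a given j-hop violates the first property with probability at most C exp(−ct²(s/j)^{4/3}). A given pair violates the second with probability at most Ce^{−ct²}. The third bounds a convex 1/4-Lipschitz function of η, whose mean is at most C(log(D/s))^{3/4} by (LS). For C₁ large, the total failure probability is therefore at most C(D/s)²e^{−ct²} ≤ Ce^{−c′Λ²}.

Assume the three properties. Consider a round trip along a link, which returns through the same hop endpoints and retraces the last short path. Its polygon in (3) has zero winding number, so its cost is at most Cε^{1/3}ts + 8β. For a nonempty link we have εs ≥ 1, and (6) gives β ≤ t(1) + C ≤ Cε^{1/3}ts. For small ε, every round trip thus costs at most ts/4.

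**Cutting a loop into pieces.** Let Γ be as in the statement. Map each vertex of Γ to the first later vertex at distance s from it. This map has a periodic orbit x₀, …, x_n = x₀. The pieces γ_k from x_k to x_{k+1} together travel around Γ a whole number ν ≥ 1 of times. We claim that

$$\|w_{\gamma_k}\|_2\le8s.\tag{7}$$

Call a simple arc *tame* if it lies in a rectangle and has both ends on the boundary of that rectangle. Seen from a point off the arc, the argument along a tame arc changes by at most 4π. Indeed, for a point inside the rectangle, the arc can be closed outside the rectangle into a Jordan curve, by a path whose argument changes by less than 2π. For any other point, the change is at most π.

Let S_k be the closed square of radius s around x_k. Let σ be the final part of γ_{k−1}, starting from its last visit to ∂S_k. Such a visit exists because x_{k−1} ∈ ∂S_k. The arc σ is tame in S_{k−1} ∩ S_k. The arc σ followed by γ_k is tame in S_k, and it is simple because Γ is not contained in S_k. Hence the argument along γ_k changes by at most 8π, and |w_{γ_k}| ≤ 4 almost everywhere. Since w_{γ_k} vanishes outside S_k, (7) follows.

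**Summing over the pieces.** Extend γ_k by links at both ends to a path γ′_k from x′_k to x′_{k+1}. Apply (3) to this path, and cut its polygon into triangles with apex x′_k.

- A j-hop contributes a winding function of norm O(j) and a triangle of area O(js). The short last paths count as j = 1.
- The segment [x_k,x_{k+1}] contributes a triangle of area O(εs²).

Thus ‖w_{γ′_k}‖₂ ≤ 8s + C√ε s ≤ 10s. For small ε, the path γ′_k stays within 3s/2 of x′_k, and its ends are at a distance between s/2 and 2s. So it is admissible, and its cost is at least 3ts/4.

Let Π be the polygon through the x′_k. Replacing each of its edges by an L-shaped path gives a closed path on the net, of length at most 4ns. The second and third properties and the coarea formula give

$$\Big|\int\eta\,w_\Pi\Big|\le n\,ts/8+4ns\cdot t/32=n\,ts/4 .$$

The concatenation of the γ′_k consists of ν turns of Γ and n round trips. By (3),

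$$\nu\,\mathrm{cost}(\Gamma)\ge n\left(\tfrac34-\tfrac14-\tfrac14\right)ts=n\,ts/4 .$$

Finally, some turn contains at most n/ν of the x_k, so Γ is covered by at most n/ν+1 consecutive pieces. Since its diameter is at least 4s₀, we get ns/ν ≥ s₀. A run of s₀/s consecutive pieces meets at most 16 cells of s₀ℤ². Therefore N(Γ) ≤ 48ns/(νs₀), and cost(Γ) ≥ Λs₀N(Γ)/192. □

We can now determine t at all scales.

**Proposition 4 [Surface tension].** *There is C₂ such that, for all dyadic s ≤ ℓ/C₂,*

$$c\,(\log(\ell/s))^{3/4}\le t(s)\le C\,(\log(\ell/s))^{3/4}.$$

*In particular, β is of order (log ℓ)^{3/4} for large ℓ.*

*Proof.* Only the upper bound remains. By criticality and (4), with probability at least 1/2 some loop in Q_{ℓ+1} has nonpositive cost. A loop of diameter at most 3 costs at least 4β−9, which is positive by Proposition 2 with s = 1. Any other loop has its diameter in [D,2D) for some dyadic D ≥ 4. It then lies in one of C(ℓ/D)² fixed squares of side 4D.

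Let C′ be a large constant. For D ≤ ℓ/C′, apply Propositions 2 and 3 with s₀ = D/4. These scales contribute a probability of at most

$$\sum_{D\le\ell/C'}C(\ell/D)^2\exp\!\big(-c(\log(\ell/D))^{3/2}\big)\le\tfrac14 .$$

Boundedly many squares remain. So for some D with ℓ/C′ < D ≤ ℓ+1, one square of side 4D contains, with probability at least c, a loop of diameter at least D and nonpositive cost. For dyadic s ≤ D/4, apply Proposition 3 with s₀ = s and Λ = t(s). Either its hypothesis fails, so that t(s) < C₁(log(D/s))^{3/4}, or its conclusion forces t(s) ≤ C. □

**Proposition 5.** *Fix θ ∈ (0,1/2). Let R ⊂ R′ be squares of pixels, where R′ has side r ≤ ℓ and surrounds R with a margin of at least θr. Assume θr ≥ C, and let λ ≥ (log(2ℓ/r))^{3/4}. With probability at least 1−C_θe^{−cλ²}, there is an integer function w, equal to 1 on R and to 0 outside R′, with H(w) ≤ C_θλr.*

*Proof.* Take the largest dyadic s ≤ θr/max(20,C₂). Let Ω be the smallest union of cells of m_sℤ² that contains the 2m_s-neighbourhood of R, and let Γ be its rough contour. Since 5m_s ≤ θr, the function w_Γ has the required values. The sum (5) has at most C_θ terms. By Proposition 4, each has mean at most C_θλr. By (T), each exceeds its mean by λr with probability at most Ce^{−cλ²}. □

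## 5 Image Restoration

### 5.1 Exact recovery of flat regions

When qℓ > 1, put

$$\tau=(\log q\ell)^{3/4},\qquad\rho=\tau/q .$$

**Proposition 6 [Recovery].** *There are K and C₃ such that the following holds. Assume qℓ ≥ K, and let u\* be constant on B_{C₃ρ}(p) ⊂ 𝒱. There is an event of probability at least 1−e^{−cτ²} ≥ 1/2, determined by v on B_{C₃ρ}(p), on which every global minimizer of (1) equals u\* on B_ρ(p), whatever the data elsewhere.*

*Proof.* Let a be the constant value, and let s be dyadic with ρ ≤ s < 2ρ. A *block* is a cell of sℤ². *Layer k* is the square ring of blocks at k steps from the block of p. Let Q be the union of the layers 0,…,M, where M is a large dyadic constant, and take C₃ = 2M+3.

We choose M first and K afterwards. For K large, C₃ρ ≤ ℓ/C₂ and log(ℓ/s) is within a factor 2 of log qℓ. In the following three properties, the constants do not depend on M.

- **(G1)** Each block of Q contains at least τs/4 witnesses and at most 4τs survivors.
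- **(G2)** For each field η^i, every loop in Q has positive cost. If its diameter is at least 4s, the cost is at least cτs times the number of blocks it meets. Otherwise the cost is at least c times the number of survivors it encloses.
- **(G3)** Let B be a block in a layer k < M, and let 3B be its union with the eight blocks around it. There is an image ψ_B ≥ a, equal to a on B and to L−1 outside 3B, such that E(φ∧ψ_B|v) ≤ E(φ|v) + Cτs for every image φ.

We first show that they hold with probability at least 1−C_Me^{−cτ²}. Property (G1) follows from Chernoff's bound, since τs ≤ qs² ≤ 2τs and s ≥ τ.

For the large loops in (G2), apply Propositions 2 and 3 with s₀ = s and D = Ms. Loops of diameter at most 3 cost at least 4β−9 ≥ 1 and enclose at most 9 pixels.

It remains to treat the diameters in [D,2D), for dyadic D with 4 ≤ D ≤ 2s. Put τ_D = (log(ℓ/D))^{3/4} ≥ cτ. Such a loop lies in one of C(Ms/D)² fixed squares of side 4D. In each square, two facts hold except with probability C exp(−cτ_D²).

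- All these loops cost at least cτ_D D, by Propositions 2 and 3 with s₀ = D/4.
- The square has at most Cτ_D D survivors. This is trivial if D ≤ τ_D. Otherwise it follows from Chernoff's bound, since qD² ≤ 4τD.

Summing the failure probabilities over the squares and over D gives (G2).

For (G3), take nested squares B = R₀ ⊂ R₁ ⊂ … ⊂ R_{2L} ⊂ 3B with margins ⌊s/(2L)⌋. For a ≤ i ≤ L−2, Proposition 5 with λ = Cτ gives a function w_i, equal to 1 on R_{2i} and to 0 outside R_{2i+1}, with H_i(w_i) ≤ Cτs. Put U_i = {w_i ≥ 1}. By (G2) and (4), all the terms of (2) are nonnegative, so H_i(1_{U_i}) ≤ Cτs.

Define ψ_B by {ψ_B ≤ i} = U_i for i ≥ a, and {ψ_B ≤ i} = ∅ for i < a. Its adjacent values differ by at most 1. By submodularity,

$$E(\varphi\wedge\psi_B|v)-E(\varphi|v)\le E(\psi_B|v)-E(\varphi\vee\psi_B|v).$$

Both images on the right equal L−1 outside 3B. With z in place of v, the right side is at most Σ_{i≥a}H_i(1_{U_i}), by Proposition 1(i) and (G2). Going back to v changes it by at most twice the number of survivors in 3B. This gives (G3).

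The rest of the proof is deterministic, and follows the pattern of density estimates for minimal surfaces. Let û be a global minimizer, and put u = û∨a and S = {u>a}. If a ≤ φ ≤ u, then û∨φ = u. Submodularity and the optimality of û then give

$$E(u|v)\le E(\varphi|v)\qquad\text{whenever }a\le\varphi\le u.\tag{8}$$

By (8), Proposition 1(ii) and (G2), no connected component of S is contained in Q.

Call a block *touched* if it meets S. Let n_k be the number of touched blocks in layer k, and let N_k = n₀+…+n_k. Fix k with 8 ≤ k < M. Let φ be the minimum of u and of the ψ_B, over the touched blocks B of layer k. Then φ = a on layer k, and (G3) gives E(φ|v) ≤ E(u|v) + Cτs n_k.

Let A be the part of {φ>a} in the layers below k. Reset φ to a on A and apply (8) to the resulting image. Proposition 1(ii) and (G2) give

$$H_a(-\mathbf 1_A)+\#\{\text{witnesses in }A\}\le C\tau s\,n_k .\tag{9}$$

Decompose −1_A into loops as in (4). Consider a touched block B in a layer at most k−7, and a pixel y ∈ S ∩ B. The sets A and S agree on the layers up to k−2, and the component of y in S leaves Q. So the component of y in A crosses four layers, and no loop of the decomposition with diameter below 4s encloses y.

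A witness of B outside A is separated from y by some loop of the decomposition. Consequently, either a loop of diameter at least 4s meets B, or every witness of B lies in A or inside a smaller loop. By (G1) and (G2), the left side of (9) is therefore at least cτs N_{k−7}.

We obtain n_k ≥ cN_{k−7}, and hence N_k ≥ (1+c)N_{k−7}, with c independent of M. If N₁ ≥ 1, this contradicts N_{M−1} ≤ 4M² for M large. So N₁ = 0, and û ≤ a on B_ρ(p).

Reversing the order of the labels preserves our assumptions and gives û ≥ a. For K large, the total failure probability is at most e^{−cτ²} ≤ 1/2. The data outside Q played no role. We may thus take as our event the set of restrictions of v to Q for which the conclusion holds for all data outside Q. □

### 5.2 Breakdown

The lower bounds rest on a standard change of measure. Let ℙ and ℙ′ be two laws of the observations that differ on at most n pixels, where they have arbitrary original labels and survival rates at most q′ ≤ 1/2. At such a pixel every label has probability at least 1/(2L), so the χ² divergence is at most 8Lq′². By the Cauchy–Schwarz inequality, every event F satisfies

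$$\mathbb P'(F)^2\le\mathbb P(F)\,\exp(8Lq'^2n).\tag{10}$$

**Proposition 7 [Breakdown].** *Let u\* be any image, and let π be the probability that every global minimizer of (1) is wrong at p.*

*(i) If qℓ ≥ K and B_{C₃ρ}(p) ⊂ 𝒱, then π ≥ e^{−Cτ²}.*

*(ii) If qℓ < K, ℓ ≥ 2K and B_ℓ(p) ⊂ 𝒱, then π ≥ c.*

*Proof.* Take a label b ≠ u\*_p and put q′ = max(q,K/ℓ) ≤ 1/2. Let τ′ and ρ′ be the values of τ and ρ for the rate q′, and recall that C₃ρ′ ≤ ℓ. Let F be the event of Proposition 6 for the constant image b and the rate q′. Under that law, F has probability at least 1/2. It depends on n ≤ C(τ′/q′)² pixels, and it forces every minimizer to take the value b at p. Applying (10) on these pixels gives π ≥ exp(−Cτ′²)/4. In case (i) we have τ′ = τ, and in case (ii) τ′ is a constant. □

### 5.3 Optimality and the choice of the weight

An estimator is *(d,δ)-accurate* if, for every domain and every image, it errs with probability at most δ at each pixel p such that u\* is constant on B_d(p) ⊂ 𝒱. Let β_n be the smallest median of W_n.

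**Proposition 8 [Optimality].** *Let 0 < q ≤ 1/2 and 0 < δ ≤ 1/4.*

*(i) Every (d,δ)-accurate estimator satisfies*

$$2d+1\ge\frac{\sqrt{\log(1/\delta)}}{4q\sqrt L}.$$

*(ii) Let ℓ = ⌈q^{−1}exp(C(log(1/δ))^{2/3})⌉, with C a large enough constant, and let β = β_ℓ. Then every choice of a global minimizer of (1) is (d,δ)-accurate for some d ≤ C′√(log(1/δ))/q.*

*(iii) There is δ₀ > 0 with the following property. Let (β,ℓ) be critical with ℓ ≥ 2K, and let k ≥ 1. If some choice of a global minimizer is (d,δ₀)-accurate with d ≤ k/q, then*

$$\beta_{\lceil1/q\rceil}\le\beta\le\beta_{\lceil1/q\rceil}+C_k,$$

*where C_k depends only on k and L.*

*Proof.* On a large domain, let ℙ correspond to the constant image a. Let ℙ′ correspond to the same image with b ≠ a on B_d(p). Let F be the event that the estimate at p is b.

(i) Inequality (10) gives (1−δ)² ≤ δ exp(8Lq²(2d+1)²). It remains to note that (1−δ)² ≥ √δ.

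(ii) With this ℓ we have qℓ ≥ K and e^{−cτ²} ≤ δ, while τ is of order √(log(1/δ)). Proposition 6 applies.

(iii) Take δ₀ ≤ 1/4 below the constant of Proposition 7(ii). Then qℓ ≥ K. Proposition 6 gives ℙ(F) ≤ e^{−cτ²}, whereas ℙ′(F) ≥ 1/2. By (10), τ ≤ Ck. With n = ⌈1/q⌉, this yields n ≤ ℓ ≤ C_k n. The first of these inequalities gives β ≥ β_n.

If n is below a constant, then β ≤ (ℓ+1)/4 ≤ C_k. Otherwise apply Proposition 5 with R′ = Q_n, with R of side at least n/4, and with λ a large constant depending on k. With probability at least 3/4, it gives a function w supported in Q_n with H(w) ≤ C_k n and TV(w) ≥ n. By the coarea formula,

$$W_n\ge\beta-H(w)/\mathrm{TV}(w)\ge\beta-C_k .$$

Hence β_n ≥ β − C_k. □

Since β_n is of order (log n)^{3/4}, part (iii) shows that the tuning is delicate. For a fixed δ ≤ δ₀, multiplying the weight in (ii) by any fixed positive factor other than 1 destroys the accuracy at distance O(1/q) as q → 0.

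Finally, take an image on the unit square that is locally constant outside a closed null set, and sample it on an N×N grid. If qN → ∞, apply (ii) with δ → 0 so slowly that d = o(N). All but o(N²) pixels are then at distance more than d from the edges and from the border. So the expected fraction of wrong pixels tends to 0.

If qN is bounded, apply (10) to two constant images a and b, with F the event that most pixels are estimated as b. It shows that no estimator has a vanishing fraction of errors on both images.

## 6 Conclusion

For a fixed number of labels and normalized submodular priors, the exact MAP estimator withstands uniform impulsive noise down to a survival rate of order 1/ℓ. With a suitable weight, it restores flat regions as close to their edges as any estimator can, up to a constant factor. This is possible because, near the critical length, the noise pays for all but a bounded part of the cost of an edge per unit length.

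Our constants are not optimized and depend on L, so they give no numerical prediction for the 256-label experiments of [4]. The dependence on L remains open. So does the behaviour of approximate minimizers, such as those produced by α-expansion.

## A Proof of Proposition 2

We build a random set Ω with a short boundary and a large η(Ω), without looking at the noise near that boundary.

Write m = m_s. Let J be the largest integer with 5·256^J m ≤ ℓ, and put n = 256^J. Then J is large, J is of order log(ℓ/s), and mn is of order ℓ. We use the cells of mℤ² as unit squares, and place Q_ℓ so that it contains [0,n]×[−2n,2n] with a margin of two cells. For 0 ≤ j < J, let λ_j = n16^{−j} and κ_j = λ_j/√J.

Start from f₀ = 0 on [0,n]. At step j, divide [0,n] into intervals I of length λ_j. The *test region* Z_I consists of the cells whose centre (x,y) has x in the middle half of I and |y − f_j(x)| ≤ κ_j/4. Let ξ_I be the sign of η(Z_I), with a fair coin deciding ties. On I, put

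$$f_{j+1}=f_j+\xi_I\,\kappa_j\,\mathrm{tent}_I,$$

where tent_I is piecewise linear, vanishes at the ends of I and equals 1 at its middle. Let Ω consist of the cells whose centre has 0 < x < n and −2n < y < f_J(x). Its boundary is a simple closed curve.

**Separation.** The centres of the cells of Z_I are at vertical distance at least κ_j/4 from the graph of f_{j+1}. All later graphs, and the centres in all later test regions, are within Σ_{i>j}κ_i ≤ κ_j/15 of that graph. So the test regions are disjoint, and the ξ_I are independent fair signs. Also, Z_I lies inside Ω if ξ_I = 1 and outside Ω otherwise.

The centres of Z_I are at vertical distance more than κ_j/6 from the graph of f_J. This function is 2√J-Lipschitz, while κ_j ≥ 16^J/√J. The test regions are also far from the three straight sides of Ω. Hence no test region comes within two cells of ∂Ω.

**Perimeter.** For almost every x, the slope f′_J(x) is a sum of J independent terms ±2/√J. Thus 𝔼|f′_J(x)| ≤ 2, and the expected number of cell sides on ∂Ω is at most Cn.

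**Gain.** Given the whole exploration, the pixels outside the test regions remain independent with their original law. The region Z_I has at least m²λ_jκ_j/8 pixels. Comparing second and fourth moments shows that the positive part of η(Z_I) has mean at least cm√(λ_jκ_j). Therefore

$$\mathbb E\,\eta(\Omega)\ge\sum_{j<J}\frac n{\lambda_j}\,c\,m\lambda_jJ^{-1/4}\ge c\,\ell J^{3/4}.$$

Let Γ be the rough contour of Ω, which lies in Q_ℓ. Its hops and triangles involve only unexplored pixels. Taking expectations in (5) gives

$$\mathbb E\,\mathrm{cost}(\Gamma)\le C\ell\max(t(s),0)-c\,\ell J^{3/4}.\tag{11}$$

**Comparison with criticality.** There are at most Cℓ²/m² sides, and their contributions to w_Γ have boundedly overlapping supports. Hence ‖w_Γ‖₂ ≤ C₀ℓ for a constant C₀.

Let G be the minimum of H(w) over the integer functions w supported in Q_ℓ with ‖w‖₂ ≤ C₀ℓ. It is concave and C₀ℓ-Lipschitz in η, and G ≤ 0. By (2), G = 0 whenever W_ℓ ≤ β, so 0 is a median of G. By (T),

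$$\mathbb E\,\mathrm{cost}(\Gamma)\ge\mathbb E\,G\ge-C\ell .$$

Together with (11), this gives t(s) ≥ cJ^{3/4} for J large. □

## References

[1] M. Aizenman, J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, Communications in Mathematical Physics 130 (1990) 489–528.

[2] K. Binder, Random-field induced interface widths in Ising systems, Zeitschrift für Physik B 50 (1983) 343–352.

[3] T. Chan, S. Esedoglu, Aspects of total variation regularized L¹ function approximation, SIAM Journal on Applied Mathematics 65 (2005) 1817–1837.

[4] J. Darbon, Global optimization for first order Markov Random Fields with submodular priors, Discrete Applied Mathematics 157 (2009) 3412–3423.

[5] J. Darbon, M. Sigelle, Image restoration with discrete constrained Total Variation part II: Levelable functions, convex priors and non-convex cases, Journal of Mathematical Imaging and Vision 26 (2006) 277–291.

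[6] J. Ding, M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, Duke Mathematical Journal 172 (2023). Numbering as in arXiv:2011.08768.

[7] D. Greig, B. Porteous, A. Seheult, Exact maximum a posteriori estimation for binary images, Journal of the Royal Statistical Society B 51 (1989) 271–279.

[8] G. Grinstein, S.-k. Ma, Surface tension, roughening, and lower critical dimension in the random-field Ising model, Physical Review B 28 (1983) 2588–2601.

[9] J.-C. Hütter, P. Rigollet, Optimal rates for total variation denoising, Conference on Learning Theory, 2016. arXiv:1603.09388.

[10] Y. Imry, S.-k. Ma, Random-field instability of the ordered state of continuous symmetry, Physical Review Letters 35 (1975) 1399–1401.

[11] H. Ishikawa, Exact optimization for Markov random fields with convex priors, IEEE Transactions on Pattern Analysis and Machine Intelligence 25 (2003) 1333–1336.

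[12] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[13] T. Leighton, P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica 9 (1989) 161–187.

[14] M. Nikolova, A variational approach to remove outliers and impulse noise, Journal of Mathematical Imaging and Vision 20 (2004) 99–120.

[15] F. Otto, M. Palmieri, C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471.

[16] S. Sardy, H. Monajemi, Threshold selection for total variation denoising, arXiv:1605.01438.

[17] M. Talagrand, A new look at independence, Annals of Probability 24 (1996) 1–34.

[18] M. Talagrand, Upper and Lower Bounds for Stochastic Processes, Springer, 2014.

[19] G. Yuan, B. Ghanem, ℓ₀TV: A sparse optimization method for impulse noise image restoration, arXiv:1802.09879.

[20] T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270.
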